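# HURST FUNCTION ESTIMATION UNDER ARBITRARY SAMPLING DESIGNS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multifractional Brownian motion on the line or the plane is observed without error at an arbitrary finite set of sites, lying in a fixed compact set that excludes the origin. Its Hurst function $H$ stays away from 0 and 1, and both $H$ and the logarithm of the scale function $\sigma$ are bounded in $C^2$. We compare this problem with Gaussian regression with means $\log\sigma(t_i)+H(t_i)\log\ell_i$, where $\ell_i$ is the distance from the $i$th site to its predecessors in the maximin ordering. For linear functionals over symmetric convex classes, and for quadratic losses over ellipsoids, the two minimax risks agree up to constants that depend on neither the number nor the positions of the sites. We deduce the minimax rates for random sites, and show that a lattice of close pairs is rate optimal among all designs with a given small minimum spacing. The underlying information bound fails in dimension three.

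*Key words and phrases.* Infill asymptotics, irregularly spaced data, minimax risk, multifractional Brownian motion, spatial design.

## 1. Introduction

The multifractional Brownian motion (mBm) of [4] and [13] is the basic Gaussian model for a curve or surface whose roughness changes with location. We use its multiparameter version (cf. [12]) and let the scale vary as well. Let $\widehat W$ be the Fourier transform of a real white noise on $\mathbb R^d$. For $a\in(0,1)$, put

$$D^2(a)=\int\frac{1-\cos\xi_1}{|\xi|^{2a+d}}\,d\xi,\qquad B(t,a)=\frac1{\sqrt2D(a)}\int\frac{e^{\mathrm it\cdot\xi}-1}{|\xi|^{a+d/2}}\,\widehat W(d\xi).$$

Thus $B(\cdot,a)$ is a standard fractional Brownian motion (fBm) with index $a$.

**DEFINITION 1.1.** The mBm with Hurst function $H$ and scale function $\sigma=e^s$ is $X(t)=e^{s(t)}B(t,H(t))$. With $a=H(x)+H(y)$, its covariance is

$$\operatorname{Cov}(X(x),X(y))=\frac{\sigma(x)\sigma(y)D^2(a/2)}{2D(H(x))D(H(y))}\big(|x|^a+|y|^a-|x-y|^a\big).\tag{1.1}$$

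The theory of estimating $H$ has been developed mostly for gridded data; see, for instance, [3] and [7]. Shen and Hsing [21] smooth the logarithms of differenced data. For $N$ grid points, constant $\sigma$, $d\le2$ and $H$ of smoothness $p\ge2$, they obtain the squared error rate $(N\log^2N)^{-2p/(2p+d)}$. They prove a matching lower bound for $d=1$ and conjecture one for $d=2$. They also treat smooth deformations of a one-dimensional grid. They leave open the case of random sites, and the question of whether the logarithmic gain survives an unknown function $\sigma$. For a related process on a one-dimensional grid, [17] allows a varying scale and obtains rates without the gain.

More is known about irregular sites for stationary parametric models. A constant smoothness parameter is estimated under several classes of irregular designs in [14] and [15]. The likelihood theory of [5] covers irregular designs under conditions on the gaps and on the growth of the information. Closely spaced sites are widely recommended for covariance estimation; see [8] and the discussion in [2]. None of these works determines how well a given set of sites allows a Hurst function to be estimated.

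This paper answers that question for every finite design in dimensions one and two, under the assumptions stated at the start of Section 2. In that section, we transform the $N$ observations into $N$ responses. Theorem 3.1 shows that, for the purposes of linear estimation, these behave like data from the regression

$$y_i=s(t_i)+H(t_i)\log\ell_i+\varepsilon_i,\qquad \varepsilon_i\ \text{i.i.d. }N(0,1).\tag{1.2}$$

Theorem 3.2 is a converse in terms of Fisher information. Together they give the comparison of minimax risks in Theorem 3.3. All three results are nonasymptotic. The sites may cluster at any number of scales, lie on curves or fractals, or leave large regions empty.

Section 4 derives the rates for gridded and random sites. Section 5 solves the design problem up to constants, and Section 6 discusses the role of the dimension. The proofs are in Section 7.

## 2. Formulation of the responses

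Except in Proposition 6.1, we assume that $d\in\{1,2\}$. Fix a compact set $\Omega\subset\mathbb R^d\setminus\{0\}$ and constants $M\ge1$ and $0<H_-<H_+<1$. The origin is excluded because $X(0)=0$. The parameter belongs to

$$\Theta=\{\theta=(s,H)\in C^2(\mathbb R^d;\mathbb R^2):\ \|\theta\|_{C^2}\le M,\ H_-\le H\le H_+\},$$

where $\|\cdot\|_{C^2}$ is the largest supremum norm of a component or of one of its partial derivatives of order at most two. We observe $X$ on a set $T\subset\Omega$ of $N$ distinct sites.

Unless stated otherwise, the positive constants $c,C$ and those implicit in $\asymp$ and $O(\cdot)$ depend only on $\Omega,M,H_\pm$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm of a random variable. Set

$$\alpha=\tfrac12\min(H_-,1-H_+),\qquad\kappa=\alpha/4,\qquad m=\lceil13/\alpha\rceil .$$

A large integer $J$, depending only on $\Omega,M,H_\pm$, is fixed in Section 7.1.

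### 2.1. Ordering the sites

Pick $t_1\in T$ arbitrarily and put $\ell_1=1$. For $i\ge2$, let $t_i$ be a site farthest from $\{t_1,\dots,t_{i-1}\}$, let $t_i'$ be a nearest predecessor of $t_i$, and put $\ell_i=|t_i-t_i'|$. This maximin ordering is familiar from Gaussian process computation [11, 20]. For a pair of functions $f=(g,h)$, define $\eta(f)\in\mathbb R^N$ by

$$\eta_i(f)=g(t_i)+h(t_i)\log\ell_i .$$

The *scale* of site $i$ is $j_i=\min\{n\ge0:\ell_i\ge2^{-n}\}$. The set $T_n=\{t_i:j_i\le n\}$ is an initial segment of the ordering. It is $2^{-n}$-separated, and every site is at distance less than $2^{-n}$ from it.

If $j_i\ge J$, the *partner* of $t_i$ is a nearest point $t_{i^*}$ of $T_{j_i-J}$, and we put $k_i=\log(\ell_{i^*}/\ell_i)$. Call $i$ *regular* if $j_i\ge J$ and $j_{i^*}\ge J$. Let

$$Y_i=X(t_i)-X(t_i'),\qquad Z_i=\log|Y_i|-c_0,\qquad c_0=\tfrac12\mathbb E\log\chi_1^2,$$

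for $j_i\ge J$, and let $Z_i=0$ otherwise.

The mean of $Z_i$ is close to $\eta_i(\theta)$. However, the $Z_i$ can have long memory and their biases can accumulate. The next steps remove both defects.

### 2.2. Contrasts

For each $j\ge J$, group the sites of scale $j$ as follows. For $n=j,j-1,\dots,\lceil\kappa j\rceil$ in turn, and in each half-open dyadic cube of side $2^{-n}$, form triples of ungrouped sites until at most two remain. Put $n_i=n$ if site $i$ is grouped at step $n$. The sites left at the end are called *single* and receive $n_i=\lceil\kappa j\rceil$. Write $r_i=2^{-n_i}$.

For each triple, choose coefficients with $\sum_la_l(t_l-t_l')=0$ and $\max_l|a_l|=1$, where $l$ runs over the triple. Put $V_i=\sum_la_lY_l$ for all three members $i$. For a single site, put $V_i=Y_i$. The contrast of a triple annihilates affine functions. The idea of producing vanishing moments on a tree of cubes comes from constructions such as [22].

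Let $v_i(a)$ be $\ell_i^{-a}V_i$ with $X$ replaced by $B(\cdot,a)$. For centered Gaussian variables $V,V'$, put

$$\Xi(V',V)=\log(\|V'\|/\|V\|)+\mathrm i\arccos\operatorname{Corr}(V,V').$$

For regular $i$ and $a\in[H_-,H_+]$, define the known functions

$$\gamma_i(a)=\log\|v_i(a)\|,\qquad\lambda_i(a)=a+k_i^{-1}\Xi(v_{i^*}(a),v_i(a)).$$

The mean of $\log|V_i|$ contains the unwanted term $\gamma_i(H(t_i))$, which depends on the local geometry and is nonlinear in $H$. To cancel it, let $\partial_i=\lambda_i'(a)^{-1}d/da$ and

$$P_{i,a}(z)=\sum_{n=0}^{m-1}\frac{(\partial_i^n\gamma_i)(a)}{n!}\,(z-\lambda_i(a))^n .$$

With $\operatorname{Log}x=\log|x|+\mathrm i\pi I(x<0)$, put

$$\Lambda_i=k_i^{-1}\operatorname{Log}(V_{i^*}/V_i),\qquad W_i(a)=\log|V_i|-c_0-\operatorname{Re}P_{i,a}(\Lambda_i).$$

The bias $b_i(\theta,a)=\mathbb E_\theta W_i(a)-\eta_i(\theta)$ has a closed form, given in (7.14).

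### 2.3. A preliminary estimator

Call a dyadic cube $Q$ of side $2^{-\nu}$, $\nu\ge0$, *heavy* if it contains at least $2^{m\nu}$ regular sites. Let $S_Q$ index the first $2^{m\nu}$ of them. For $y\in\mathbb R^N$, define the seminorm

$$[y]=\max_{Q\text{ heavy}}\frac{2^\nu}{\#S_Q}\max\Big\{\Big|\sum_{i\in S_Q}y_i\Big|,\ \Big|\sum_{i\in S_Q}\frac{y_{i^*}-y_i}{k_i}\Big|\Big\},$$

with $[y]=0$ if no cube is heavy. Let $\widehat\theta=(\widehat s,\widehat H)\in\Theta$ minimize $[Z-\eta(\cdot)]$ to within 1. It can be chosen measurably from a countable subset of $\Theta$.

Finally, the responses are

$$U_i=W_i(\widehat H(t_i))-b_i(\widehat\theta,\widehat H(t_i))\quad\text{for regular }i,\qquad U_i=Z_i\quad\text{otherwise}.\tag{2.1}$$

## 3. Risk properties

Our first result controls the bias and the dependence of the responses simultaneously.

**THEOREM 3.1.** *Let $d\le2$. For every finite $T\subset\Omega$, $\theta\in\Theta$ and $w\in\mathbb R^N$,*

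$$\mathbb E_\theta\Big(\sum_iw_i\{U_i-\eta_i(\theta)\}\Big)^2\le C|w|^2 .$$

Thus any linear smoother designed for (1.2) can be applied to $U$, at the cost of a constant factor in its mean squared error.

For the converse, let $I_{T,\theta}(f)$ be the Fisher information at $\tau=0$ of the observations under the parameter $\theta+\tau f$. The corresponding quantity in (1.2) is $|\eta(f)|^2$.

**THEOREM 3.2.** *Let $d\le2$. For every finite $T\subset\Omega$ and $\theta\in\Theta$, the covariance matrix of the observations is nonsingular, and for every $f\in C^2(\mathbb R^d;\mathbb R^2)$,*

$$I_{T,\theta}(f)\le C\big(|\eta(f)|^2+\|f\|_{C^2}^2\big).$$

Now let $\mathcal F=-\mathcal F$ be a convex set with $\theta_0+\mathcal F\subset\Theta$. Let $\Psi$ be a linear map from the span of $\mathcal F$ into a Hilbert space $\mathbb G$, bounded on $\mathcal F$. Define

$$\mathcal R(T)=\inf_{\widehat\Psi}\sup_{f\in\mathcal F}\mathbb E_{\theta_0+f}\|\widehat\Psi-\Psi f\|_{\mathbb G}^2,$$

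where the infimum is over all estimators based on $\{X(t),t\in T\}$. Let $\mathcal R^\circ(T)$ be the same quantity for the regression (1.2).

**THEOREM 3.3.** *Let $d\le2$. The following hold with constants that do not depend on $T$, $\theta_0$, $\mathcal F$ or $\Psi$.*

(i) *If $\Psi$ is real valued, then*

$$\mathcal R(T)\asymp\mathcal R^\circ(T)\asymp\sup\Big\{(\Psi f)^2:\ f=(g,h)\in\mathcal F,\ \sum_i\big(g(t_i)+h(t_i)\log\ell_i\big)^2\le1\Big\}.\tag{3.1}$$

(ii) *If $\mathcal F$ is the unit ball of a Hilbert space of functions, then $\mathcal R(T)\asymp\mathcal R^\circ(T)$.*

*In both cases, an affine function of $U$ attains the order of $\mathcal R(T)$.*

**REMARKS.**

(i) With $\Psi f=h(t)$, formula (3.1) gives the minimax risk for $H(t)$ at every point and for every design. Known, unknown constant and unknown varying scales correspond to different choices of $\mathcal F$. Part (ii) covers, for example, integrated squared error over Sobolev balls contained in $\Theta$.

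(ii) For Gaussian regression, the modulus in (3.1) is classical [9], and risks over ellipsoids are studied in [18]. What is new is the passage between the mBm and (1.2).

(iii) The constraint in (3.1) implies $\sum_ih^2(t_i)\le C$; see Lemma 7.4. Hence $N^{-1}\sum_iH(t_i)$ can be estimated over $\Theta$ with mean squared error $O(1/N)$ under every design.

(iv) Much faster rates are possible. Take the sites $t_0+2^{-l}e\in\Omega$, $1\le l\le N$, for a fixed vector $e\ne0$. With constants depending on $e$, we have $\ell_i\asymp2^{-i}$ and $\eta_i(f)=g(t_0)+h(t_0)\log\ell_i+O(i2^{-i})$. By (3.1), the minimax risk for $H(t_0)$ over $\Theta$ is of order $N^{-3}$.

## 4. Gridded and random sites

In this section and the next, $\Omega$ is a cube and $N$ is large. Let $\langle\phi\rangle_p$ be the largest Hölder seminorm, of exponent $p-\lceil p\rceil+1$, of the derivatives of $\phi$ of order $\lceil p\rceil-1$.

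For $p,q\ge2$, let $\mathcal R_{p,q}(T)$ be the minimax value of $\mathbb E\int_\Omega(\widetilde H-H)^2$ over estimators $\widetilde H$ and the class

$$\{\theta\in\Theta:\langle H\rangle_p\le M,\ \langle s\rangle_q\le M\}.$$

The value $q=\infty$ stands for the known scale $s=0$. Constants may now also depend on $p$, $q$ and the sampling density.

**COROLLARY 4.1.** *Let $d\le2$, $2\le p<\infty$ and $2\le q\le\infty$. Suppose that the sites are i.i.d., independent of $X$, with a density bounded away from zero and infinity on $\Omega$. With probability tending to one, the realized design satisfies*

$$\mathcal R_{p,q}(T)\asymp N^{-\frac{2p}{2p+d}}\times\begin{cases}(\log N)^{-\frac{4p}{2p+d}},&q>p,\\ (\log N)^{-\frac{2d}{2p+d}},&q=p,\\ 1,&q<p.\end{cases}$$

*The same rates hold for regular grids.*

**REMARKS.**

(i) Random sites lose nothing in rate, including the logarithm. For $d=2$, the first line is the rate conjectured in [21]. We obtain it for $p\ge2$, integrated squared error and a domain away from the origin.

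(ii) Section 7.2 of [21] considers $q=p$ and asks whether the rate for known scale can be retained. The second line shows that no estimator retains it, whatever the range $[H_-,H_+]$.

## 5. Selection of the sites

Since Theorem 3.2 holds for all designs, we can optimize over them. Suppose that measurements cannot be taken closer together than $\delta$.

**COROLLARY 5.1.** *Let $d\le2$, $2\le p<\infty$ and $2\le q\le\infty$. Uniformly in $0<\delta\le N^{-2}$,*

$$\inf_T\mathcal R_{p,q}(T)\asymp(N\log^2\delta)^{-\frac{2p}{2p+d}}+N^{-\frac{2p}d},$$

*where the infimum is over all $\delta$-separated sets of at most $N$ sites in $\Omega$. This order is attained by taking the cell centers of a regular grid with between $N/4$ and $N/2$ cells, and adding one site at distance $\delta$ from each.*

This gives a minimax justification for designs of the lattice plus close pairs type [8]. The optimal order does not involve $q$, so pairing removes the cost of not knowing $\sigma$. For very small $\delta$, it reaches $N^{-2p/d}$, the order for interpolating $H$ from exact values.

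## 6. Discussion

The restriction on the dimension is a real one. In three dimensions, differences between two nearby layers of sites can carry information that (1.2) misses.

**PROPOSITION 6.1.** *Let $d=3$, $\Omega=[1,2]^2\times[-1,1]$ and $\theta=(0,1/2)$. There are a fixed smooth, compactly supported $f$ and a sequence of designs for which $|\eta(f)|$ is bounded while $I_{T,\theta}(f)\to\infty$.*

Our results concern orders of risk and not exact constants. The responses use the bounds $M$ and $H_\pm$, and we have not tuned their construction for numerical work. We do not treat measurement error, sequentially chosen sites or parameters rougher than $C^2$.

## 7. Proofs

### 7.1. Four lemmas

By separation, a ball of radius $2^{-n}$ contains at most $C4^{j-n}$ points of $T_j$ for $j\ge n$. In particular, $\ell_i\le Ci^{-1/2}$. The grouping rule shows that, for $\lceil\kappa j\rceil\le n\le j$,

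$$\text{a ball of radius }2^{-n}\text{ contains at most }C\text{ sites with }j_i=j\text{ and }n_i\le n.\tag{7.1}$$

We use without comment that $\rho^{H(x)}\asymp\rho^{H(y)}$ when $\rho\le C$ and $|x-y|\le C\rho^\kappa$. Also, jointly in $a$ and for any unit vector $e$,

$$B(x,a)-B(y,a)\overset d=|x-y|^aB(e,a),\tag{7.2}$$

and $a\mapsto B(e,a)$ is smooth in $L^2$.

Put $\tilde\sigma=\sigma/(\sqrt2D(H))$ and $\phi_\xi(t)=\tilde\sigma(t)(e^{\mathrm it\cdot\xi}-1)|\xi|^{-H(t)-d/2}$. For complex measures $\mu$ on $T$ and functions $F$, let

$$\mathcal N^2(\mu)=\mathbb E|\mu(X)|^2=\int|\mu(\phi_\xi)|^2d\xi,\qquad\|F\|_T=\sup\{|\mu(F)|:\mathcal N(\mu)\le1\}.$$

If this seminorm is finite, the covariance matrix $\Sigma$ of the data is nonsingular and $\|F\|_T^2=F^*\Sigma^{-1}F$, with $F$ restricted to $T$.

**LEMMA 7.1.** *For $F\in C_c^2(\mathbb R^d)$ and $0<\rho\le1$,*

$$\|F\|_T^2\le C\int\rho^{-2H(x)-d}\big(|F|^2+\rho^4|\Delta F|^2\big)dx .$$

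PROOF. Replacing $\mu$ by $\tilde\sigma\mu$ and $F$ by $F/\tilde\sigma$, we may take $\tilde\sigma=1$. This introduces a term $\rho^4|\nabla F|^2$ in the integrand, which is bounded by the stated integral after an integration by parts. Write $\|\cdot\|_{(\beta)}$ for the $L^2$ Sobolev norm of order $\beta$, and put $\beta_1=1+d/2$.

*Step 1: an approximate inverse.* Let $F=\sum_{n\ge0}F_n$ be a Littlewood–Paley decomposition, with $\widehat F_n$ supported in $2^{n-1}\le|\xi|\le2^{n+1}$ for $n\ge1$. Put $\varpi_n=2^{n(H+d/2)}$ and $u_n=\varpi_nF_n$.

Take $\psi\in C_c^\infty(\mathbb R^d\setminus\{0\})$ equal to one on $1/2\le|\xi|\le2$, and let $K_a$ have Fourier transform $\psi(\xi)|\xi|^a$. For $n\ge1$, define

$$w_n(x)=\int2^{nd}K_{H(y)+d/2}(2^n(x-y))u_n(y)\,dy,\qquad G_n(a,y,x)=2^{n(d/2-a)}K_{H(y)-a}(2^nx).$$

Then $\|w_n\|_{L^2}\le C\|u_n\|_{L^2}$. Fourier inversion gives

$$F_n(t)-(2\pi)^{-d}\!\int\phi_\xi(t)\widehat w_n(\xi)d\xi=\int\big\{G_n(H(y),y,t-y)-G_n(H(t),y,t-y)\big\}u_n(y)dy+\int G_n(H(t),y,-y)u_n(y)dy.$$

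The $t$-derivatives of order $b\le2$ of the expression in braces are bounded by

$$Cn^22^{n(b-1+d/2-H_-)}(1+2^n|t-y|)^{-d-1}.$$

By Young's inequality and interpolation between $b=0$ and $b=2$, the first integral on the right has $\|\cdot\|_{(\beta_1)}$ norm at most $Cn^22^{-nH_-}\|u_n\|_{L^2}$. By Cauchy–Schwarz, the second obeys the same bound in $C^2$, and hence in $\|\cdot\|_{(\beta_1)}$ after a cutoff outside $\Omega$. Since also $\|F_0\|_{(\beta_1)}\le C\|u_0\|_{L^2}$,

$$|\mu(F)|\le C\big\{\mathcal N(\mu)+\|\mu\|_{(-\beta_1)}\big\}\sum_n\|u_n\|_{L^2}.\tag{7.3}$$

*Step 2: removing the remainder.* We claim that $\|\mu\|_{(-\beta_1)}\le C\mathcal N(\mu)$. Fix $\beta\in(H_++d/2,\beta_1)$. Then $\sum_n\|u_n\|_{L^2}\le C\|F\|_{(\beta)}$, so (7.3) gives

$$\|\mu\|_{(-\beta)}\le C\{\mathcal N(\mu)+\|\mu\|_{(-\beta_1)}\}.$$

If the claim fails, there are Hurst functions $H_l$ and finitely supported measures $\mu_l$ on $\Omega$ with $\|\mu_l\|_{(-\beta_1)}=1$ and $\mathcal N(\mu_l)\to0$. By Rellich's theorem, a subsequence converges weakly in order $-\beta$ and strongly in order $-\beta_1$. The limit is a distribution $\mu\ne0$ supported in $\Omega$.

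We may also assume that $H_l\to H$ locally in $\|\cdot\|_{(\beta)}$, where $H$ has a Lipschitz gradient and values in $[H_-,H_+]$. By Fatou's lemma and continuity, $\mu((e^{\mathrm it\cdot\xi}-1)|\xi|^{-H(t)})=0$ for all $\xi\ne0$. Taking $\xi=e^z\omega$ with $|\omega|=1$ yields

$$\sum_{n\ge1}\frac{\mathrm i^n}{n!}\mu\big((t\cdot\omega)^ne^{z(n-H(t))}\big)=0 .$$

The series is entire in $z$, so it also vanishes for imaginary $z$. There its $n$th term is at most $C^n(1+|z|^2)/n!$. Integrating against the Fourier transform of $\Phi\in C_c^\infty(\mathbb R)$, we get

$$\sum_{n\ge1}\frac{\mathrm i^n}{n!}\mu\big((t\cdot\omega)^n\Phi(n-H(t))\big)=0 .$$

The intervals $[n-H_+,n-H_-]$ are disjoint, so $\Phi$ can be taken equal to one on any one of them and zero on the others. Hence $\mu((t\cdot\omega)^n)=0$ for all $n\ge1$ and all $\omega$. The Fourier transform of $\mu$ is therefore constant, and $\mu$ is supported at $0\notin\Omega$. This is a contradiction.

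*Step 3: summation.* Considering $|x-y|\le1/n$ and $|x-y|>1/n$ separately shows that $\varpi_n(x)\le C\varpi_n(y)(1+2^n|x-y|)^2$. Thus $\|u_n\|_{L^2}\le C\|\varpi_nF\|_{L^2}$ and, for $n\ge1$, $\|u_n\|_{L^2}\le C4^{-n}\|\varpi_n\Delta F\|_{L^2}$.

Use the first bound in (7.3) when $2^{-n}\ge\rho$, and the second otherwise. Both sums are geometric because $0<H_-+d/2$ and $H_++d/2<2$. □

A *$\rho$-bump of size $b$ at $x$* is a $C^2$ function supported within distance $C\rho$ of $x$, with $\rho^l|\nabla^lF|\le b\rho^{H(x)}$ for $l\le2$. Lemma 7.1 shows that, for $\rho$-bumps $F_x$ of sizes $b_x$ at $c\rho$-separated points,

$$\Big\|\sum_xF_x\Big\|_T^2\le C\sum_xb_x^2.\tag{7.4}$$

For fBm, the case of one bump is the strong local nondeterminism of [19].

From now on, $J$ is so large that the convex hull of the sites in each contrast stays a fixed distance from the origin. In the next two lemmas, all sites $i,l$ have scale at least $J$, and the constants do not depend on $J$.

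**LEMMA 7.2.** *Uniformly in $\theta\in\Theta$:*

(i) $\|Y_i\|\asymp\|V_i\|\asymp\ell_i^{H(t_i)}$.

(ii) $|\operatorname{Corr}(Y_i,Y_l)|+|\operatorname{Corr}(V_i,V_l)|\le C2^{-\alpha|j_i-j_l|}$.

(iii) $\sum_{l\in S}|\operatorname{Corr}(Y_i,Y_l)|\le C(\#S)^{1-\alpha/3}$ *for every set $S$.*

(iv) $\sum_l\operatorname{Corr}^2(V_i,V_l)\le C$.

PROOF. The upper bounds in (i) follow from (7.2). For the lower bounds, write $V_i=\mu(X)$, where $\mu$ is supported in $T_{j_i}$. Each $t_l'$ precedes $t_l$, so each coefficient $a_l$ is a sum of at most three masses of $\mu$. Some mass therefore has modulus at least $1/3$. Apply (7.4) to a $2^{-j_i}$-bump at that site which vanishes on the rest of $T_{j_i}$. The same argument applies to $Y_i$.

Fix $i$ and write $\ell=\ell_i$, $\Gamma(y)=\operatorname{Cov}(Y_i,X(y))/\|Y_i\|$ and $\rho=\rho(y)=\operatorname{dist}(y,\{t_i,t_i'\})$. We claim that

$$|\nabla^b\Gamma(y)|\le C\rho^{H(y)-b}\min(\rho/\ell,\ell/\rho)^\alpha,\qquad b=1,2.\tag{7.5}$$

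The first two terms of (1.1) have bounded mixed derivatives and contribute $O(\ell^{1-H(t_i)})$. This is smaller than the right side of (7.5). The derivatives $\nabla_x^{b'}\nabla_y^b$ of the third term are $O(|x-y|^{H(x)+H(y)-b'-b})$.

If $\rho\ge2\ell$, the mean value theorem in $x$ bounds the contribution of that term by $C(\ell/\rho)^{1-H(t_i)}\rho^{H(y)-b}$. If $\rho<2\ell$, each endpoint $x$ contributes at most $C\ell^{-H(y)}|x-y|^{2H(y)-b}$, where $\rho\le|x-y|\le3\ell$. Since $2\alpha\le H\le1-2\alpha$, (7.5) follows.

Let $n=n(l)$ be the largest integer $n\le j_l$ with $\rho(t_l)\le2^{-n}$. Integrating (7.5) from $t_l'$ to $t_l$ gives

$$|\operatorname{Corr}(Y_i,Y_l)|\le C2^{-\alpha(j_l-n)-\alpha|j_i-n|}.\tag{7.6}$$

Indeed, if $\rho(t_l)\ge2\ell_l$, then $\rho\asymp2^{-n}$ on the segment. Otherwise $n\ge j_l-2$, and the gradient is at most $C\ell_l^{H(t_l)-1}2^{-\alpha|j_i-j_l|}(\rho/\ell_l)^{\alpha-1}$, which is integrable along the segment.

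This proves (ii). At most $C8^v$ indices $l$ have $(j_l-n)+|j_i-n|\le v$, which proves (iii).

For (iv), it suffices to show, for all $i$ and $j$, that

$$\sum_{l:j_l=j}\operatorname{Corr}^2(Y_i,V_l)\le C\sum_{n\le j}2^{-\alpha(j-n)-2\alpha|j_i-n|},\tag{7.7}$$

since the right side is $O(2^{-\alpha|j_i-j|})$.

First let $l$ belong to a triple and satisfy $\rho(t_l)\ge10r_l$. The contrast annihilates affine functions, so (7.5) with $b=2$ bounds $|\operatorname{Corr}(Y_i,V_l)|$ by the right side of (7.6) times $2^{n-n_l}$. By (7.1) and $d\le2$, at most $C4^{n_l-n}$ indices have given values of $n$ and $n_l$. There are at most $j-n+1$ values of $n_l$. These indices therefore obey (7.7).

Split each remaining contrast into its increments. Their indices $l$ are single or satisfy $\rho(t_l)<12r_l$. We count those with $\rho(t_l)\le2^{-n}$. By (7.1), at most $C(j-n)$ of them belong to triples with $n_l>n$. The others number at most $C$ if $n\ge\lceil\kappa j\rceil$, and at most $C4^{\kappa j}$ otherwise. The total is at most $C2^{\alpha(j-n)}$, so (7.6) gives (7.7). □

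Put $\epsilon_i=r_i2^{-\kappa j_i/2}$. By (7.1), $\sum_i\epsilon_i^2\le C\sum_jj2^{-\kappa j}\le C$.

**LEMMA 7.3.** *We have $\mathbb E_\theta Z_i-\eta_i(\theta)=O(\ell_i^\alpha)$. For $|t-t_i|\le r_i$, we have in $L^2$*

$$e^{-s(t)}\ell_i^{-H(t)}V_i=v_i(H(t))+L_{i,t}(H(t))\cdot\nabla\theta(t)+O(\epsilon_i).$$

*Here the random vector $L_{i,t}(a)$ does not depend on $\theta$, and $\|L_{i,t}(a)\|+\|L_{i,t}'(a)\|\le Cj_ir_i$.*

PROOF. Drop the index $i$. Define

$$\mathcal X(x;u,a)=e^u\ell^{-a}B(x,a),\qquad\vartheta(x)=\big(s(x)-s(t)+(H(x)-H(t))\log\ell,\ H(x)\big).$$

The normalized field is $\mathcal X(x;\vartheta(x))$. The first two derivatives of $\vartheta$ are $O(j)$, and $\nabla\vartheta(t)$ is linear in $\nabla\theta(t)$. An increment between $x$ and $x'$ in the contrast equals

$$\{\mathcal X(x;\vartheta(x))-\mathcal X(x';\vartheta(x))\}+\{\mathcal X(x';\vartheta(x))-\mathcal X(x';\vartheta(x'))\}.$$

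By (7.2), $\mathcal X(x;\cdot)-\mathcal X(x';\cdot)$ has bounded derivatives. So the first brace is its value at $\vartheta(t)=(0,H(t))$, plus a term linear in $\nabla\theta(t)$ of size $O(jr)$, plus $O(j^2r^2)$.

The $n$th derivatives of $\mathcal X(x';\cdot)$ are $O(j^n\ell^{-H(t)})$. So the second brace is $O(j^2\ell^{2\alpha})$. This proves the expansion for single sites. With $t=x$, it also proves the claim about $Z_i$.

For a triple, we use the more precise form of the second brace,

$$\partial_\vartheta\mathcal X(x';\vartheta(t))\,\nabla\vartheta(t)(x-x')+O(j^4r\ell^{2\alpha}).$$

Because $\sum_la_l(t_l-t_l')=0$, we may subtract $\partial_\vartheta\mathcal X(t;\vartheta(t))$ from the first factor without changing the contrast. By (7.2), the resulting difference and its derivative in $a$ are $O(r/\ell)$. The linear term is thus again $O(jr)$. □

By (7.2) and Lemma 7.2(i), each derivative of $v_i(a)$ is uniformly bounded in $L^2$, and $\|v_i(a)\|\ge c$. We now fix $J$ so large that, for all regular $i$ and all $\theta$,

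$$|\operatorname{Corr}(V_i,V_{i^*})|\le1/4,\qquad|\lambda_i'-1|\le1/2,$$

and so that the last two terms of the expansion in Lemma 7.3 have total norm at most $\|v_i(H(t))\|/10$. The coefficients of $P_{i,a}$ and their first four derivatives in $a$ are then uniformly bounded.

At each scale, at most $C$ sites share a partner, and $k_i\ge c(j_i-j_{i^*})$. Hence each scale has at most $C$ nonregular sites, and

$$\sum_{i:i^*=l}k_i^{-2}\le C\quad\text{for every }l.\tag{7.8}$$

The last lemma is deterministic. Write $\bar f=|f|+|\nabla f|$ and $e_n(t)=(n+1)2^{-n}(\bar f(t)+2^{-n})$.

**LEMMA 7.4.** *Let $f=(g,h)$ satisfy $\|f\|_{C^2}\le1$ and $[\eta(f)]\le1$. Then*

$$\sum_{i\text{ regular}}|h(t_i)|^{2m}+\sum_{i:j_i\ge J}j_i^2r_i^2\bar f^2(t_i)+\sum_{n\ge0}\sum_{t\in T_n}e_n^2(t)\le C.\tag{7.9}$$

*If $\|f\|_{C^2}\le1$ and $|\eta(f)|\le1$, then (7.9) holds and $\sum_ih^2(t_i)\le C$.*

PROOF. For $j_i\ge J$,

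$$k_i^{-1}\{\eta_{i^*}(f)-\eta_i(f)\}=h(t_i)+O(e_{j_i}(t_i)),\tag{7.10}$$

and the error is $O(i^{-1/4})$. Averaging over $S_Q$ shows that $|h|\le C2^{-\nu}$ on every heavy cube of side $2^{-\nu}$.

Every regular site lies in a smallest heavy cube. That cube has side $2^{-\nu}$ for at most $C2^{(m+2)\nu}$ regular sites. Since $m>2$, the first sum in (7.9) is bounded.

Next we show that

$$4^{-n}\sum_{t\in T_n}\bar f^2(t)\le C2^{-cn}.\tag{7.11}$$

Put $\nu=\lfloor n/(m+2)\rfloor$. Call $t\in T_n$ good if its dyadic cube $Q$ of side $2^{-\nu}$ contains at least $2^{m\nu}$ regular sites of $T_n$. At most $C2^n$ points are not good, and they contribute $O(2^{-n})$.

If $t$ is good, then $Q$ is heavy and the sites of $S_Q$ lie in $T_n$. The two averages in $[\eta(f)]$ then give $|f|\le\tau:=C(n+1)2^{-\nu}$ within distance $2^{-n}$ of $t$. Let $\chi\ge0$ be a fixed smooth cutoff equal to one within distance 1 of $\Omega$. For either component $\phi$ of $f$,

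$$\int\chi|\nabla\phi|^2\tanh'(\phi/\tau)=-\int\tau\tanh(\phi/\tau)\operatorname{div}(\chi\nabla\phi)\le C\tau .$$

So the integrals of $|\nabla f|^2$ over the disjoint balls of radius $2^{-n-1}$ around the good points sum to $O(\tau)$. Since $d\le2$, $4^{-n}|\nabla f(t)|^2$ is at most $C$ times the integral over the ball around $t$, plus $C16^{-n}$. This proves (7.11).

The third sum in (7.9) is bounded by (7.11). For the second, move each site with $(j_i,n_i)=(j,n)$ to a nearest point of $T_n$. This changes $\bar f$ by $O(2^{-n})$, and by (7.1) each point is used at most $C$ times. Now apply (7.11) and sum over $n\le j\le n/\kappa$.

Finally, $[y]\le C|y|$ by (7.8) and Cauchy–Schwarz. The last assertion follows by rescaling $f$, squaring (7.10) and using (7.8) and (7.9). □

### 7.2. Proof of Theorem 3.1

*Step 1: the preliminary estimator.* We show that $[Z-\eta(\theta)]$ has uniformly bounded moments of every order. We use the following case of Theorem 1 of [6]. If jointly Gaussian standard normal variables $G_i$ have correlation matrix at most $\lambda I$, then for nonnegative $F_i$,

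$$\mathbb E\prod_iF_i(G_i)\le\prod_i\{\mathbb EF_i^\lambda(G_i)\}^{1/\lambda}.$$

Let $S$ be a set of $n$ sites of scale at least $J$. By Lemma 7.2(iii), the correlation matrix of $(Y_i)_{i\in S}$ has largest eigenvalue $\lambda\le\min(n,Cn^{1-\alpha/3})$. Also, $\mathbb E\exp\{u(Z_i-\mathbb EZ_i)\}\le e^{Cu^2}$ for $|u|\le1/2$. Hence, if all $|u_i|\le1$,

$$\mathbb E\exp\Big\{\pm\frac1{2\sqrt{\lambda n}}\sum_{i\in S}u_i(Z_i-\mathbb EZ_i)\Big\}\le C.$$

By Lemma 7.3, the absolute biases over $S$ sum to $O(n^{1-\alpha/2})$.

Each average in the definition of $[\cdot]$ involves at most $2^{m\nu+1}$ sites. Its weights are $O((1+\nu)2^{-m\nu})$, since the $k_i^{-1}$ attached to one partner are dominated by a harmonic series. For $y=Z-\eta(\theta)$, the $L^v$ norm of the average is therefore at most $C_v(1+\nu)2^{-m\nu\alpha/6}\le C_v4^{-\nu}$. Thus, for $v\ge3$,

$$\mathbb E[Z-\eta(\theta)]^v\le C_v\sum_\nu4^\nu2^{-v\nu}\le C_v.\tag{7.12}$$

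Put $f=(g,h)=\widehat\theta-\theta$ and $\zeta=2M+1+2[Z-\eta(\theta)]$. By the choice of $\widehat\theta$, Lemma 7.4 applies to $f/\zeta$.

*Step 2: the bias.* For regular $i$, write $\widehat a_i=\widehat H(t_i)$. Then

$$U_i-\eta_i(\theta)=\{W_i(a)-\mathbb E_\theta W_i(a)\}\big|_{a=\widehat a_i}+\beta_i,\qquad\beta_i=b_i(\theta,\widehat a_i)-b_i(\widehat\theta,\widehat a_i).\tag{7.13}$$

We use the harmonic mean value property of the Cauchy law (cf. [16]). The ratio $V_{i^*}/V_i$ has density $\operatorname{Im}z/(\pi|x-z|^2)$, where $z=\exp\Xi(V_{i^*},V_i)$. By the residue theorem,

$$\mathbb E\{\operatorname{Log}(V_{i^*}/V_i)\}^n=\Xi(V_{i^*},V_i)^n\quad\text{for all }n.$$

Writing $s,H$ for their values at $t_i$, we obtain

$$b_i(\theta,a)=\log\|V\|-\operatorname{Re}P_{i,a}\big(H+k_i^{-1}\Xi(V',V)\big),\qquad V=e^{-s}\ell_i^{-H}V_i,\quad V'=e^{-s}\ell_{i^*}^{-H}V_{i^*}.\tag{7.14}$$

Lemma 7.3 applies to both $V$ and $V'$ with $t=t_i$, because $|t_i-t_{i^*}|<2^{J-j_i}\le r_{i^*}$. Expand (7.14) around $(v_i(H),v_{i^*}(H))$. By the choice of $J$, the derivatives involved are bounded, and those involving $V'$ are $O(1/k_i)$. Since $j_i^2r_i^2\le C\epsilon_i$,

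$$b_i(\theta,a)=\gamma_i(H)-\operatorname{Re}P_{i,a}(\lambda_i(H))+\mathcal M_i(H,a)\cdot\nabla\theta(t_i)+O(\epsilon_i+\epsilon_{i^*}/k_i),$$

where $|\mathcal M_i|+|\partial_H\mathcal M_i|\le C(j_ir_i+j_{i^*}r_{i^*}/k_i)$.

The derivative of $P_{i,a}(z)$ in $a$ telescopes to

$$\lambda_i'(a)(\partial_i^m\gamma_i)(a)\frac{(z-\lambda_i(a))^{m-1}}{(m-1)!},$$

and $P_{i,H}(\lambda_i(H))=\gamma_i(H)$. So the first two terms in the expansion of $b_i$ together are $O(|H-a|^m)$. With $x_i=j_ir_i\bar f(t_i)+\epsilon_i$, it follows that

$$|\beta_i|\le C\big(|h(t_i)|^m+x_i+x_{i^*}/k_i\big).$$

By (7.8), (7.9) and (7.12), $\mathbb E\sum_i\beta_i^2\le C\,\mathbb E\zeta^{2m}\le C$. Hence $\|\sum_iw_i\beta_i\|\le C|w|$.

*Step 3: the fluctuations.* Let $F,F'$ be centered even functions of standard Gaussian vectors $G,G'$ that are jointly Gaussian. Only Wiener chaoses of order at least two occur, so

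$$|\mathbb EF(G)F'(G')|\le\|\operatorname{Cov}(G,G')\|_{\rm op}^2\,\|F(G)\|\,\|F'(G')\|\tag{7.15}$$

(cf. Lemma 1 of [1]). With Lemma 7.2(iv), this gives $\operatorname{Var}(\sum_iw_i\log|V_i|)\le C|w|^2$. With Lemmas 7.2(ii) and 7.3, it also bounds the contribution of the nonregular sites, of which there are at most $C$ per scale.

Now let $F_i$ be centered even functions of $(V_i,V_{i^*})$ with $\|F_i\|\le1/k_i$. The pairs have correlation at most $1/4$ in modulus, so they can be standardized at a bounded cost. For complex weights $w_i$, (7.15) gives

$$\Big\|\sum_iw_iF_i\Big\|^2\le C\sum_{l,l'}\operatorname{Corr}^2(V_l,V_{l'})z_lz_{l'}\le C|w|^2,\qquad z_l=\sum_{i:\,l\in\{i,i^*\}}\frac{|w_i|}{k_i}.\tag{7.16}$$

The last inequality uses Lemma 7.2(iv) and the bound $|z|\le C|w|$, which follows from (7.8).

It remains to bound $\sum_iw_iF_i(\widehat H(t_i))$, where

$$F_i(a)=\operatorname{Re}\{P_{i,a}(\Lambda_i)-\mathbb EP_{i,a}(\Lambda_i)\}.$$

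Here $\widehat H$ depends on the same data. The mean of $\Lambda_i$ is bounded, and $\Lambda_i-\mathbb E\Lambda_i$ is $O(1/k_i)$ in every $L^v$. So $F_i(a)$ and its first four derivatives are $O(1/k_i)$ in $L^2$.

Extend $F_i$ to a $2\pi$-periodic $C^4$ function by a fixed higher-order reflection and cutoff. Then $F_i(a)=\sum_{n\in\mathbb Z}F_{in}e^{\mathrm ina}$, where $F_{in}$ is centered and even and $\|F_{in}\|\le C(1+|n|)^{-4}/k_i$.

After a cutoff outside $\Omega$, the function $e^{\mathrm in\widehat H}$ has $\|\cdot\|_{(2)}$ norm at most $C(1+|n|)^2$ for every realization. Fourier inversion and Cauchy–Schwarz give

$$\Big|\sum_iw_iF_i(\widehat H(t_i))\Big|\le C\sum_n(1+|n|)^2\Big(\int\Big|\sum_iw_ie^{\mathrm it_i\cdot\xi}F_{in}\Big|^2\frac{d\xi}{(1+|\xi|)^4}\Big)^{1/2}.$$

The right side no longer involves $\widehat H$. By (7.16), its $L^2$ norm is at most $C|w|$. □

### 7.3. Proof of Theorem 3.2

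Nonsingularity follows from Lemma 7.1. By homogeneity, assume $\|f\|_{C^2}\le1$ and $|\eta(f)|\le1$. We must show that $I_{T,\theta}(f)\le C$.

Let a dot denote the derivative in the direction $f$, and regard $X$ as the data vector. Put $E=\Sigma^{-1/2}\mathbb E(\dot XX^\top)\Sigma^{-1/2}$. By Bessel's inequality,

$$I_{T,\theta}(f)=\tfrac12\|E+E^\top\|_{\rm HS}^2\le2\,\mathbb E\dot X^\top\Sigma^{-1}\dot X=2\int\|\dot\phi_\xi\|_T^2\,d\xi,$$

where

$$\dot\phi_\xi=\big\{g-h\log|\xi|-h\,(\log D)'(H)\big\}\phi_\xi .$$

For $|\xi|\le1$, the local $C^2$ norm of $\dot\phi_\xi$ is $O(|\xi|^{\alpha-d/2})$. For $|\xi|>1$, the part coming from the $-1$ in $e^{\mathrm it\cdot\xi}-1$ has local $C^2$ norm $O(|\xi|^{-\alpha-d/2})$. By Lemma 7.1 with $\rho=1$, both contribute $O(1)$.

For $2^{n-1}<|\xi|\le2^n$, $n\ge1$, write the remaining part as $|\xi|^{-d/2}F$. The integral of $|\xi|^{-d}$ over this shell is constant. It therefore suffices to bound $\|F\|_T^2$, uniformly over the shell, by quantities whose sum over $n$ is $O(1)$.

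Put $A_n(t)=|g(t)-nh(t)\log2|+|h(t)|$ and $A_n'=A_n+e_n$. Within distance $2^{1-n}$ of $t\in T_n$,

$$2^{-nb}|\nabla^bF|\le C2^{-nH(t)}A_n'(t),\qquad b\le2 .$$

Take smooth functions $\chi_t$, $t\in T_n$, supported in these balls, with $|\nabla^b\chi_t|\le C2^{nb}$ and $\sum_t\chi_t=1$ on $T$. On $T$,

$$F=\sum_tF(t)\chi_t+\sum_t(F-F(t))\chi_t .$$

We may change each term off $T$ without changing $\|F\|_T$. Define

$$R_t=\min\{1,\operatorname{dist}(t,T_n\setminus\{t\})\},\qquad\rho_t=\max\{|x-t|:x\in T,\ |x-t|\le2^{1-n}\}.$$

We widen the terms of the first sum. If $R_t\ge12\cdot2^{-n}$, every site is either within $2^{-n}$ of $t$, where $\chi_t=1$, or farther than $R_t/2$ from $t$, where $\chi_t=0$. We may then replace $\chi_t$ by a cutoff of radius $R_t/2$. In all cases, $F(t)\chi_t$ agrees on $T$ with an $R_t$-bump of size $C(2^nR_t)^{-H(t)}A_n'(t)$.

We narrow the terms of the second sum. If $\rho_t=0$, the term vanishes on $T$. Otherwise, multiply it by a cutoff of radius $2\rho_t$ that equals one within distance $\rho_t$ of $t$. This gives a $\rho_t$-bump of size $C(2^n\rho_t)^{1-H(t)}A_n'(t)$.

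Let $T_{n,\nu}$ consist of those $t\in T_n$ for which $R_t$ or $\rho_t$ lies in $[2^{-\nu},2^{1-\nu})$. This set is $2^{-\nu-1}$-separated. Applying (7.4) for each $\nu$, and then Cauchy–Schwarz in $\nu$, gives

$$\|F\|_T^2\le C\sum_{\nu\ge0}2^{-\alpha|n-\nu|}\sum_{t\in T_{n,\nu}}\{A_n^2(t)+e_n^2(t)\}.\tag{7.17}$$

Sum (7.17) over $n$. The terms $e_n^2$ contribute $O(1)$ by (7.9). So do the terms with $\nu=0$, because $\#T_{n,0}\le C$ and $A_n\le Cn$.

If $\nu\ge1$ and $t\in T_{n,\nu}$, some site $x$ satisfies $2^{-\nu}\le|x-t|<2^{1-\nu}$. Points of $T_{\nu+1}$ nearest to $t$ and to $x$ are distinct and less than $3\cdot2^{-\nu}$ apart. The later of the two, say $t_i$, has $|j_i-\nu|\le2$ and $|t_i-t|\le3\cdot2^{-\nu}$. Therefore

$$A_n(t)\le C(1+|n-\nu|)\{|\eta_i(f)|+|h(t_i)|+e_{j_i}(t_i)\}.$$

For given $n$ and $\nu$, separation shows that each $i$ arises from at most $C$ points $t$. The remaining sum is thus at most

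$$C\sum_i\{\eta_i^2(f)+h^2(t_i)+e_{j_i}^2(t_i)\},$$

which is bounded by Lemma 7.4. □

### 7.4. Proof of Theorem 3.3

For a linear map $K:\mathbb R^N\to\mathbb G$, consider the estimator $K(U-\eta(\theta_0))$. Applying Theorem 3.1 to each coordinate gives

$$\mathcal R(T)\le C\mathcal L,\qquad\mathcal L:=\inf_K\Big\{\sup_{f\in\mathcal F}\|K\eta(f)-\Psi f\|_{\mathbb G}^2+\|K\|_{\rm HS}^2\Big\}.$$

For the lower bound, suppose that $\sum_ax_af_a\in\mathcal F$ for all $x\in[-1,1]^n$. Let $\mathbf P$ and $\mathbf G$ be the Gram matrices of the $\Psi f_a$ and the $\eta(f_a)$. Since $\|\sum_ax_af_a\|_{C^2}\le2M|x|$, Theorem 3.2 bounds the information matrix for $x$ by $C(I+\mathbf G)$.

Give $x$ the prior density $\prod_a\cos^2(\pi x_a/2)$, whose information matrix is $\pi^2I$. By the van Trees inequality [10], the Bayes error matrix is at least the inverse of the sum of the prior information and the mean Fisher information. Hence

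$$\mathcal R(T)\ge c\operatorname{tr}\{\mathbf P(I+\mathbf G)^{-1}\}.\tag{7.18}$$

Both bounds also hold for $\mathcal R^\circ(T)$. It remains to match them.

(i) Let $\omega^2$ be the supremum in (3.1). Taking $n=1$ in (7.18) gives $\mathcal R(T)\ge c\omega^2$. If $\|\cdot\|_{\mathcal F}$ is the gauge of $\mathcal F$, then $|\Psi f|\le\omega(\|f\|_{\mathcal F}+|\eta(f)|)$. Apply the Hahn–Banach theorem on the graph of $\eta$. It yields $w$ with $|w|\le\omega$ and $|\Psi f-w^\top\eta(f)|\le\omega\|f\|_{\mathcal F}$. So $\mathcal L\le2\omega^2$.

(ii) Split the Hilbert space into $\ker\eta$ and its finite-dimensional orthogonal complement. Let $\mathcal L_1$ be the analogue of $\mathcal L$ for the complement. Then $\mathcal L\le2\mathcal L_1+2\|\Psi|_{\ker\eta}\|_{\rm op}^2$. The last term is at most $C\mathcal R(T)$ by (7.18) with $n=1$.

The supremum in $\mathcal L_1$ equals the maximum of $\operatorname{tr}\{(K\eta-\Psi)S(K\eta-\Psi)^*\}$ over $S\ge0$ with $\operatorname{tr}S\le1$. By the minimax theorem, this maximum can be exchanged with the infimum over $K$. Write an optimal $S$ as $\sum_af_a\otimes f_a$ with orthogonal $f_a$. Then $\sum_ax_af_a\in\mathcal F$ for $x\in[-1,1]^n$, and

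$$\mathcal L_1=\inf_K\Big\{\sum_a\|K\eta(f_a)-\Psi f_a\|_{\mathbb G}^2+\|K\|_{\rm HS}^2\Big\}=\operatorname{tr}\{\mathbf P(I+\mathbf G)^{-1}\}.$$

Now apply (7.18). □

### 7.5. Proofs of Corollaries 4.1 and 5.1

The parameter classes are convex and symmetric about $\theta_0=(0,(H_-+H_+)/2)$. For upper bounds, we integrate the pointwise risks in (3.1). It thus suffices to bound $\|h\|_\infty=\sup_\Omega|h|$ when $f\in\mathcal F$ and $|\eta(f)|\le1$.

For lower bounds, take $\asymp b^{-d}$ translates $h_a$ of a smooth function of height $\tau$ and width $b$, with disjoint supports in $\Omega$. Let $g_a$ be a multiple of $h_a$. If the resulting cube of functions lies in $\mathcal F$, then (7.18) and Jensen's inequality give

$$\mathcal R_{p,q}(T)\ge c\tau^2b^d\sum_a\frac1{1+\mathbf G_{aa}}\ge\frac{c\tau^2}{1+b^d\operatorname{tr}\mathbf G}.\tag{7.19}$$

PROOF OF COROLLARY 4.1. Put $L=d^{-1}\log N$, and partition $\Omega$ into equal blocks of side $\asymp N^{-2/(5d)}$. We need two properties of the design.

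(a) $\sum_i(L+\log\ell_i)^2\le CN$.

(b) There is a set $T'\subset T$ with $\asymp N^{3/5}$ sites in every block, on which $|L+\log\ell_i|\le C$.

In (a), the positive values of $L+\log\ell_i$ are controlled by $\ell_i\le Ci^{-1/d}$. The negative values contribute at most $\sum_{i\ne l}\log_+^2(N^{-1/d}/|t_i-t_l|)$. This is $O(N)$ for a grid. For random sites, its mean and variance are both $O(N)$.

For (b), divide the blocks into cells of side $\asymp2^{-n}\asymp N^{-1/d}$. For random sites, the occupancy indicators are negatively correlated. By Chebyshev's inequality, every block has at least $cN^{3/5}$ occupied cells with probability $1-O(N^{-1/5})$. For a grid this always holds. Every block then contains $\asymp N^{3/5}$ points of $T_n$. By separation, at most half of them lie in $T_{n-l}$, for a large fixed $l$. Take $T'=T_n\setminus T_{n-l}$.

By (b), for $N^{-2/(5d)}\ll b\ll1$, the local polynomial smoother $S_b$ on $T'$, of sufficiently high fixed degree, satisfies

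$$\|\phi-S_b\phi\|_\infty\le C\langle\phi\rangle_pb^p,\qquad\|S_b\phi\|_\infty\le C\min\Big\{\|\phi\|_\infty,\Big(\frac1{Nb^d}\sum_{t\in T'}\phi^2(t)\Big)^{1/2}\Big\},\tag{7.20}$$

and likewise with $q$ in place of $p$. All bandwidths below lie in this range, since $1/(4+d)<2/(5d)$.

By Lemma 7.4, $\sum_ih^2(t_i)\le C$. So (7.20) gives $\|h\|_\infty\le CN^{-p/(2p+d)}$, which is the upper bound for $q<p$.

Let $p\le q<\infty$; the upper bound for $q=\infty$ follows by inclusion. By (b), the function $u=g-Lh$ satisfies $\sum_{T'}u^2\le C$. Taking $b=(NL^2)^{-1/(2p+d)}$ in (7.20) gives $\|u\|_\infty\le CL(NL^2)^{-p/(2p+d)}$. For a second bandwidth $b$, the identity $h=S_bh+L^{-1}(I-S_b)(g-u)$ yields

$$\|h\|_\infty\le C\big\{(Nb^d)^{-1/2}+b^q/L+(NL^2)^{-p/(2p+d)}\big\}.$$

Choosing $b=(L^2/N)^{1/(2q+d)}$ gives the other two upper bounds.

For the lower bounds, use (a) and (7.19) with the following choices.

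- If $q>p$, take $g_a=0$, $b=(NL^2)^{-1/(2p+d)}$ and $\tau=cb^p$. Then $\operatorname{tr}\mathbf G\le C\tau^2NL^2$.
- If $q=p$, take $g_a=Lh_a$, $b=(L^2/N)^{1/(2p+d)}$ and $\tau=cb^p/L$. Then $\operatorname{tr}\mathbf G\le C\tau^2N$.
- If $q<p$, take $g_a=Lh_a$, $b=N^{-1/(2p+d)}$ and $\tau=cb^p$. Again $\operatorname{tr}\mathbf G\le C\tau^2N$, and $L\tau=o(b^q)$.

In each case the functions belong to $\mathcal F$ and $b^d\operatorname{tr}\mathbf G\le C$. □

PROOF OF COROLLARY 5.1. For any admissible design, take $g_a=0$ and $\tau=cb^p$, so that $\operatorname{tr}\mathbf G\le C\tau^2N\log^2\delta$. The choice $b=(N\log^2\delta)^{-1/(2p+d)}$ in (7.19) gives the first term of the lower bound. For $b=cN^{-1/d}$, at least half of the supports contain no site, which gives the second.

For the paired design, one member of each pair has $\ell_i\ge cN^{-1/d}$ and the other has $\ell_i=\delta$. The logarithm of the ratio is at least $c|\log\delta|$. Subtracting the two values of $\eta_i(f)$, with error $O(\delta|\log\delta|)$, shows that $h^2$ sums to at most $C/\log^2\delta$ over the grid.

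On the grid, (7.20) holds for all small $b\ge CN^{-1/d}$. Thus

$$\|h\|_\infty^2\le C\{b^{2p}+(Nb^d\log^2\delta)^{-1}\},$$

and it remains to minimize over this range of $b$. □

### 7.6. Proof of Proposition 6.1

Let $f=(0,h)$ with $h(x)=x_3$ on $\Omega$. Put $r=1/n$ and $\ell=r/\log n$, and let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the coordinate vectors. The design consists of the grid of spacing $r$ in $[1,2]^2\times\{0\}$ and its translate by $\ell\mathbf e_3$. Then $|\eta(f)|^2\le Cn^2\ell^2\log^2n\le C$.

For interior points $t$ of the lower grid, put

$$Y_t=X(t+\ell\mathbf e_3)-X(t),\qquad V_t=X(t+r\mathbf e_1)-2X(t)+X(t-r\mathbf e_1),$$

and let $S=\sum_tY_tV_t$. At $\theta$, the covariance is $(|x|+|y|-|x-y|)/2$. So $\operatorname{Var}Y_t=\ell$ and, for $k\in\mathbb Z^2\times\{0\}$,

$$|\operatorname{Cov}(V_t,V_{t+rk})|\le Cr(1+|k|)^{-3},\qquad|\operatorname{Cov}(Y_t,V_{t+rk})|\le C\ell(1+|k|)^{-2}.$$

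Wick's formula gives $\operatorname{Var}S\le Cn^2\ell r$.

Under $\theta+\tau f$, the field on the lower grid does not change. By (1.1), with $a=1+\tau\ell$,

$$\mathbb EX(t+\ell\mathbf e_3)V_t=\varphi(a)\big\{|t+r\mathbf e_1|^a-2|t|^a+|t-r\mathbf e_1|^a-2(r^2+\ell^2)^{a/2}+2\ell^a\big\},$$

where $\varphi$ is smooth and $\varphi(1)=1/2$. The derivative at $\tau=0$ is $\ell r\log n+O(\ell r)$. The Cramér–Rao inequality applied to $S$ now gives

$$I_{T,\theta}(f)\ge c\,\frac{(n^2\ell r\log n)^2}{n^2\ell r}=c\log n.\qquad\square$$
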